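\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the Marginality of Typical TAP Solutions in the Sherrington-Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Thouless-Anderson-Palmer (TAP) equations for a typical sample of the Gaussian Sherrington-Kirkpatrick model in zero field, at any temperature below the critical one. We weight the local minima that satisfy the Plefka criterion by $e^{-u\beta F_{TAP}}$ with any $u\le1$, a range that includes the uniform and the Boltzmann weights. We prove that the minima whose Hessian has a gap of fixed size carry an exponentially small fraction of the total weight. The same holds for Plefka solutions of arbitrary index, if the gap is required to survive the deletion of a small fraction of the sites. It follows that gapped solutions have strictly smaller complexity at every free energy where the quenched complexity is differentiable with slope less than $\beta$. The proof does not compute the complexity. It shows that a dominant family of gapped solutions would obey the Ward identities of unbroken supersymmetry, and that these identities are incompatible with the Plefka criterion and a non-negative entropy.
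\end{abstract}

\section{Introduction}

A metastable state of a mean-field spin glass is called marginal if the Hessian of the TAP free energy \cite{TAP} has an eigenvalue that vanishes in the thermodynamic limit. Gapped states survive small changes of the couplings and marginal ones need not, so the distinction decides whether the states can be counted by the cavity method. In the pure spherical $p$-spin model the low-lying states are gapped \cite{ABC}. In the Sherrington-Kirkpatrick (SK) model the typical states are believed to be marginal at every free energy. In this work we prove a form of this statement for typical samples.

The belief comes from the computation of the complexity, the exponential growth rate of the number of TAP solutions. The annealed saddle point of Bray and Moore \cite{BM} breaks a supersymmetry (SUSY) of the counting problem \cite{K}. Aspelmeier, Bray and Moore \cite{ABM} found numerically that an isolated eigenvalue of the Hessian vanishes on it. Parisi and Rizzo \cite{PR} derived this from SUSY breaking, as an analogue of the Goldstone theorem, and left the replicated case for future work. That case is the physical one at low free energies, where the annealed average is dominated by rare samples. The quenched SUSY saddle point \cite{ACGP} was found to violate the Plefka criterion \cite{CLPR}. The connection between SUSY, the cavity method and the fragility of the states was developed in \cite{Riz,CGP,MLC}. Very recently De Chirico and Leuzzi \cite{DL1,DL2} solved the quenched SUSY-breaking equations and found marginal states all the way down to equilibrium. All these works evaluate a saddle point within an ansatz, after dropping the modulus of a determinant.

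The rigorous results known to us concern other questions. Fan, Mei and Montanari \cite{FMM} bounded the annealed complexity from above, and Boursier \cite{Bou} studied the annealed complexity of a generalized TAP functional. For that functional Pei \cite{Pei} showed, under a marginality hypothesis on a constrained Parisi measure, that a fixed gap has an exponential cost in the rare samples that realize an upper deviation of the free energy. We know of no rigorous result on the Hessian of a typical solution of a typical sample in the spin glass phase.

Our result is stated in section \ref{sec:res}. It holds for every $\beta>1$ in zero field, for the solutions that satisfy the Plefka criterion, and for any weight that favors low free energies no more strongly than the Boltzmann weight does. It says that the gapped solutions are exponentially rare. Neither the value of the complexity nor its existence as a limit is needed.

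The proof is by contradiction. In section \ref{sec:rigid} we assume that solutions with a robust gap carry the leading exponential weight. Such solutions are smooth functions of the couplings, and in section \ref{sec:ward} this allows us to integrate by parts. The resulting Ward identities determine the law of the local fields. In section \ref{sec:one} we show that this law must give a non-negative entropy to the smallest clusters of solutions, and in section \ref{sec:two} that the Plefka criterion makes this entropy negative. In section \ref{sec:eig} we pass from the robust gap to the spectrum of the Hessian itself.

Several tools are borrowed. The integration by parts is in the spirit of Chatterjee's use of Stein's method \cite{Ch}, and we rely on Panchenko's ultrametricity theorem \cite{Pan1,Pan2}. The use of many replicas in one cluster follows an idea of Subag \cite{Sub}. The crossing inequality of section \ref{sec:two} is due to Lopatto \cite{Lop}, who used it to exclude gaps in the support of the Parisi measure. We include a proof of the case that we need.

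\section{Complexity and Marginality}
\label{sec:res}

Let $J$ be a symmetric $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries above the diagonal. The diagonal may be zero, or independent $\mathcal N(0,2/N)$, in which case $J$ is a GOE matrix. We write $\Av$ for the average over the sites, $|x|^2=\Av x_i^2$ for vectors, and $\|\cdot\|$ for Euclidean and operator norms. For $m\in(-1,1)^N$ put
\[
h_i=\tanh^{-1}m_i,\quad d_i=1-m_i^2,\quad D={\rm diag}(d_i),\quad q=|m|^2,\quad \theta=\beta^2(1-q).
\]
The TAP free energy, multiplied by $\beta$, is
\[
F(m)=-\frac\beta2\,m\cdot Jm+\sum_i\sum_\pm\frac{1\pm m_i}2\log\frac{1\pm m_i}2-\frac{N\beta^2}4(1-q)^2 .
\]
Its gradient and its Hessian are
\begin{equation}
T(h)=h-\beta Jm+\theta m,\qquad H=D^{-1}+A,\qquad A=\theta-\beta J-\frac{2\beta^2}Nmm^T .
\end{equation}
The Jacobian of $T$ with respect to $h$ is $1+AD$. Its inverse $P$ satisfies $H^{-1}=DP$ and $P=1-AH^{-1}$. A solution is a zero of $T$, and the Plefka criterion \cite{Ple} is
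\[
x_P=1-\beta^2\Av d_i^2\ge0 .
\]
It implies $q\ge1-1/\beta$.

Throughout, $\cS$ denotes {\it either} the set of all solutions with $x_P\ge0$ {\it or} the set of those among them that are local minima of $F$. We call $m$ {\it $\delta$-gapped} if no principal submatrix of $H$ of order at least $(1-\delta)N$ has an eigenvalue in $(-\delta,\delta)$. By interlacing, a local minimum is $\delta$-gapped if and only if $\lambda_{\min}(H)\ge\delta$. Given $\psi\in C^1(\R)$, the weight of a set $\mathcal A$ of solutions is
\[
Z(\mathcal A)=\sum_{m\in\mathcal A}e^{-N\psi(F(m)/N)} .
\]
``With high probability'' will mean with probability at least $1-e^{-cN}$, for some $c>0$ and all large $N$. Constants $c$ and $K$ never depend on $N$.

\begin{theorem}\label{thm}
Let $\beta>1$ and $\delta>0$. Let $I$ be a closed interval, possibly $\R$, such that $\psi'\le1$ in a neighborhood of $I$. There is $c>0$ such that with high probability
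\[
Z\bigl(\{m\in\cS:\ m\text{ is $\delta$-gapped},\ F(m)/N\in I\}\bigr)\le e^{-cN}Z(\cS).
\]
\end{theorem}

With high probability $\|J\|\le3$, and then $F/N$ is bounded. We may therefore assume that $I$ is compact and that $\psi$ is constant outside a compact set.

Define the quenched complexity $\Sigma(f)$ as the infimum of the numbers $s$ such that, for some $\eta>0$,
\[
\mathbb P\bigl(\#\{m\in\cS:|F(m)/N-f|\le\eta\}>e^{Ns}\bigr)\to0 .
\]
This is the usual complexity whenever the latter exists as a limit in probability. Define $\Sigma_\delta(f)$ in the same way for the $\delta$-gapped elements of $\cS$. Here $f$ is $\beta$ times the free energy per spin.

\begin{corollary}\label{cor}
Let $\beta>1$ and $\delta>0$.

(a) Let $u\le1$, and weight the local minima with $x_P\ge0$ by $e^{-uF}$. With high probability those with $\lambda_{\min}(H)\ge\delta$ carry at most a fraction $e^{-cN}$ of the weight.

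(b) If $\Sigma$ is differentiable at $f$ and $\Sigma'(f)<1$, then $\Sigma_\delta(f)<\Sigma(f)$.
\end{corollary}

\begin{proof}
Part (a) is the case $\psi(f)=uf$. For (b), note first that $\Sigma$ is bounded above, by the Kac-Rice formula. Indeed for $\|J\|\le3$ the solutions lie in a ball $|h|\le K$ and the Jacobian determinant is at most $K^N$, while for $q\ge1-1/\beta$ the density of $T(h)$ is at most $K^N$. Hence there is a $C^1$ function $\psi\ge\Sigma$ with the same value and derivative as $\Sigma$ at $f$. By compactness $Z(\cS)\le e^{\eps N}$ with probability tending to one, for each $\eps>0$. Theorem \ref{thm}, applied to a small interval around $f$, gives $\Sigma_\delta(f)\le\psi(f)-c$.
\end{proof}

The restriction on the slope is natural. A concave complexity that started from zero at equilibrium with slope larger than one would make the excited states dominate the partition function. We do not prove that larger slopes are absent.

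\section{The Rigid Solutions}
\label{sec:rigid}

Until section \ref{sec:eig} we take $J$ to be GOE. The spectral gap is not continuous in the norm $|\cdot|$, since a few $d_i$ can change by a finite amount. We therefore work first with the {\it rigidity}
\begin{equation}\label{kappa}
\kappa(J,m)=\min\Bigl\{x_P,\ \min_{d'\in[0,1]^N}\bigl[s_{\min}(1+AD')+|d'-d|\bigr]\Bigr\},
\end{equation}
where $s_{\min}$ is the smallest singular value and $D'={\rm diag}(d'_i)$. We call $m$ {\it $\delta$-rigid} if $\kappa\ge\delta$, which implies $\|P\|\le1/\delta$. Fix $L=L(\beta)\ge4$ such that $\kappa$ is $L$-Lipschitz for the distance $\|J-J'\|+|m-m'|$ and $m\mapsto A$ is $L/2$-Lipschitz.

\begin{lemma}\label{cont}
Let $m$ be $\delta$-rigid and let $\mathcal B=\{m':|m'-m|\le\delta/8L\}$. Let $e$ be a smooth gradient field with $\|\partial e/\partial m\|\le\delta/4$ on $\mathcal B$. Then $T+e$ is injective on $\mathcal B$, and $H+\partial e/\partial m$ is invertible there, with the same index as $H(m)$. If $\eps=|T(h)+e(m)|<\delta^2/16L$, then $T+e$ has a zero $h'$ in $\mathcal B$, and $|h'-h|\le2\eps/\delta$.
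\end{lemma}

\begin{proof}
For any two points we have
\begin{equation}\label{secant}
T(h')-T(h'')=(1+\bar A\bar D)(h'-h''),
\end{equation}
where $\bar A$ is the average of $A$ on the segment $[m',m'']$, and $\bar d_i=1-\xi_i^2$ for some $\xi_i$ between $m_i'$ and $m_i''$. In $\mathcal B$ we have $\|\bar A-A(m)\|\le\delta/16$ and $|\bar d-d|\le\delta/8$. By (\ref{kappa}), $T+te$ expands distances in $h$ by a factor at least $\delta/2$, for each $t\in[0,1]$. This gives injectivity and the statement on the index. The zero is found by lifting the segment from $T(h)+e(m)$ to $0$. The lifted path has length at most $2\eps/\delta$, so it stays in $\mathcal B$.
\end{proof}

In particular distinct $\delta$-rigid solutions are at distance at least $\delta/8L$, and there are at most $K^N$ of them. They move smoothly with the couplings, according to
\begin{equation}\label{flow}
{\rm d}h=\beta P\,({\rm d}J)\,m,\qquad {\rm d}F=-\tfrac\beta2\,m\cdot({\rm d}J)\,m .
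\end{equation}
So a small enough change of $J$ in operator norm maps them injectively to solutions of the same index, and changes $\kappa$, $q$ and $F/N$ by at most any given $\eta$. By Gaussian isoperimetry, if a set of matrices has probability bounded below, then any fixed neighborhood of it has high probability. Therefore {\it an upper or lower bound on the weight of rigid solutions that holds with probability bounded below also holds with high probability, after relaxing the constraints on $\kappa,q,F/N$ and the exponent by $\eta$}. We call this the transfer argument.

The next lemma expresses the usual consequences of the Plefka criterion, uniformly in $m$.

\begin{lemma}\label{res}
Let $\delta,\eps\in(0,1)$. With high probability the following hold for all $m$ with $x_P\ge0$.

(a) If $\|P\|\le1/\delta$, then $x_P\ge\delta^2/8\beta^2$ and $\Av(P_{ii}-1)^2\le\eps$.

(b) If $x_P\ge\delta$, then $N^{-1}\log|\det(1+AD)|\le\theta^2/2\beta^2+\eps$.
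\end{lemma}

\begin{proof}
The symmetric matrix $M=1+D^{1/2}AD^{1/2}$ is conjugate to $1+AD$ by a diagonal matrix. Hence $P_{ii}=(M^{-1})_{ii}$ and $\|M^{-1}\|\le\|P\|$. Let $M_0$ be $M$ without the rank-one term. Fix a small $\eta>0$ and put $G=(M_0-i\eta)^{-1}$.

For a bounded diagonal matrix $E$, the quantities $N^{-1}\tr EG$ and $N^{-1}\log|\det(M_0-i\eta)|$ are $O(N^{-1/2})$-Lipschitz in the Frobenius norm of $J$. They therefore deviate from their means by a fixed amount with probability at most $e^{-cN^2}$. Using nets in the sup norm, this holds for all $d$ and $E$ at once. Replacing $M_0$ by $M$ changes them by $O(1/N)$.

Put $\gamma=\E\Av d_iG_{ii}$, $B=\theta-\beta^2\gamma$ and $g_i=(1-i\eta+d_iB)^{-1}$, and note that $\im B\le0$. Gaussian integration by parts in $(M_0-i\eta)G=1$ gives $\E G_{ii}=g_i+o(1)$. Thus
\[
B=\beta^2\Av d_i(1-g_i)+o(1).
\]
Let $y=1-\beta^2\Av d_i^2|g_i|^2$. The imaginary part of this equation gives
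\begin{equation}\label{imag}
y\,|\im B|\ge\eta(1-y)-o(1),
\end{equation}
so $y>0$ for large $N$. The same equation can be written
\[
B\,(1-\beta^2\Av d_i^2g_i)=-i\eta\beta^2\Av d_ig_i+o(1).
\]
The bracket has real part at least $(x_P+y)/2$, and $\beta^2|\Av d_ig_i|\le\beta$. Hence
\begin{equation}\label{Bbound}
|B|\,(x_P+y)\le3\beta\eta .
\end{equation}

In case (a) we have $\|(M-i\eta)^{-1}-M^{-1}\|\le\eta/\delta^2$, so $|\im B|\le2\beta^2\eta/\delta^2$. Then (\ref{imag}) gives $y\ge\delta^2/4\beta^2$, and (\ref{Bbound}) gives $g_i=1+O(\eta)$ and $y=x_P+O(\eta)$. Both claims follow by taking $\eta$ small.

In case (b) replace $\beta$ by $b\in[0,\beta]$, also in $\theta$. This increases $x_P$, so (\ref{Bbound}) gives $\gamma=\Av d_i+O(\eta)$ for all $b$. Integrating by parts again,
\[
\partial_b\,N^{-1}\E\log\det(M_0-i\eta)=2b\gamma\Av d_i-b\gamma^2+o(1)=b(\Av d_i)^2+O(\eta).
\]
We integrate over $b$ and use $|\det M|\le|\det(M-i\eta)|$.
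\end{proof}

Let $Z_\delta(I)$ be the weight of the $\delta$-rigid elements of $\cS$ with $F/N\in I$, and let $Z_\delta=Z_\delta(\R)$. The core of the paper is the following statement.

\begin{proposition}\label{main}
Let $\beta>1$, $\delta>0$, and let $\psi'\le1$ in a neighborhood of the compact interval $I$. There is $c>0$ such that $Z_{4\delta}(I)\le e^{-cN}Z_{\delta/4}$ with high probability.
\end{proposition}

Its proof continues to the end of section \ref{sec:two}. Let $I'$ be a slightly larger compact interval on which $\psi'\le1$. Let $a_N\le b_N$ be the medians of $N^{-1}\log Z_{3\delta}(I')$ and $N^{-1}\log Z_{\delta/2}$. They are bounded whenever they differ from $-\infty$. If for all large $N$ either $a_N=-\infty$ or $a_N\le b_N-c$, the transfer argument proves the proposition. {\it We therefore assume that along a subsequence $a_N$ and $b_N$ tend to the same finite limit $a$, and seek a contradiction.}

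Divide the range of $(q,F/N)$ into finitely many small cells. With probability bounded below, one fixed cell carries a fixed fraction of $Z_{3\delta}(I')$. We refine the cells, pass to a diagonal subsequence, and apply the transfer argument. This gives $q_*\ge1-1/\beta$ and $f_*\in I'$ such that, for each $\eta>0$, with high probability
\begin{equation}\label{plateau}
\begin{gathered}
Z_\delta\le e^{N(a+\eta)},\\
Z\bigl(\{m\in\cS:\kappa\ge2\delta,\ |q-q_*|+|F/N-f_*|\le\eta\}\bigr)\ge e^{N(a-\eta)} .
\end{gathered}
\end{equation}
We put $u=\psi'(f_*)\le1$.

\section{The Ward Identities}
\label{sec:ward}

By (\ref{plateau}) we can cut off the less rigid solutions with a weight that varies very slowly. On $\cS$ define
\[
\chi=\Bigl(1-\frac{(2\delta-\kappa)_+}\delta-|q-q_*|-|F/N-f_*|\Bigr)_+ ,\qquad
w=e^{-N\psi(F/N)}\,\chi^{sN}\,e^{N^{1/3}g(\hat m)} .
\]
Here $s>0$, $\hat m=m/\|m\|$, and $g=\sum_{p\ge1}2^{-p}x_pg_p$ with $x_p\in[0,3]$. The $g_p$ are independent Gaussian fields on the unit sphere, independent of $J$, with covariances $(\sigma\cdot\sigma')^p$. The supremum and the Lipschitz constant ${\rm Lip}\,g$ of $g$ are $O(\sqrt N)$ with Gaussian tails. All estimates below are uniform in $(x_p)$.

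To have a non-empty set of solutions we add the solution $m=0$, which exists for every $J$. We give it $\chi=1$, a fixed direction $\hat m$, and the weight $w=e^{N(a-1)+N^{1/3}g(\hat m)}$. Let $\la\cdot\ra$ denote the average over independent replicas $m^1,m^2,\dots$ drawn with probability proportional to $w$, and let $R_{ll'}=m^l\cdot m^{l'}/N$. Every non-zero solution with $w>0$ is $\delta$-rigid. By (\ref{flow}), sums weighted by $w$ are locally Lipschitz functions of $J$.

For fixed $s$, (\ref{plateau}) shows that $N^{-1}\log\la\chi^{-sN}\ra$ tends to zero in probability. It is always at most $K+2N^{-2/3}\sup|g|$. Jensen's inequality then gives $\E\la\chi^{-2}\ra\to1$. Also $\E\la1_{m=0}\ra\to0$. Both statements remain true if $s=s_N\to0$ slowly enough, as we now assume. Together with Lemma \ref{res}(a) they show that
\[
\begin{aligned}
\eps_N=s_N+N^{-1/6}+\sup_{(x_p)}\E\bigl\la&1_{m=0}+|q-q_*|+|\psi'(F/N)-u|\\
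&+1_{m\ne0}(\Av(P_{ii}-1)^2)^{1/2}\bigr\ra
\end{aligned}
\]
tends to zero. Choose $\Lambda_N\to\infty$ so slowly that $e^{K\Lambda_N}\eps_N\to0$ for every $K$.

Let $i_1,\dots,i_k$ be independent uniform sites, whose average is included in $\E$. The {\it cavity average} $\la\cdot\ra_k$ is defined by the weights
\[
w\prod_{\alpha\le k}e^{-u\ell(h_{i_\alpha})},\qquad \ell(h)=\log\cosh\min(|h|,\Lambda_N).
\]
Its density with respect to $\la\cdot\ra$ is at most $e^{|u|k\Lambda_N}$ for each replica. Thus $q\to q_*$ also under $\E\la\cdot\ra_k$.

\begin{lemma}\label{ward}
Under $\E\la\cdot\ra_k$ the overlaps and the fields $h^l_{i_\alpha}$ are tight. In any limit, conditionally on the overlaps, the $k$ sequences $(h^l_{i_\alpha})_{l\ge1}$ are independent centered Gaussian sequences with covariance $\beta^2R_{ll'}$.
\end{lemma}

\begin{proof}
Write $i=i_1$. Let $\varphi$ be a bounded smooth function, with bounded gradient, of the overlaps and the selected fields of $n$ replicas. We claim that
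\begin{equation}\label{stein}
\E\la h^1_i\varphi\ra_k=\beta^2\sum_{l\le n}\E\Bigl\la R_{1l}\frac{\partial\varphi}{\partial h^l_i}\Bigr\ra_k+O\bigl(\E\la1_{|h_i|\ge\Lambda_N}\ra_k\bigr)+o(1).
\end{equation}
Call a term negligible if its absolute value has mean $O(\eps_N)$ under $\E\la\cdot\ra$. By the choice of $\Lambda_N$, its mean under $\E\la\cdot\ra_k$ tends to zero. The solution $m=0$ and its weight do not depend on $J$, and it satisfies the identities below trivially.

Let $\partial_{ij}$ be the derivative in the direction $e_ie_j^T+e_je_i^T$, so that $\E J_{ij}X=N^{-1}\E\,\partial_{ij}X$. We substitute $h^1_i=\beta\sum_jJ_{ij}m^1_j-\theta m^1_i$ and integrate by parts. When the derivative falls on $m^1_j$, (\ref{flow}) gives
\[
\frac\beta N\sum_j\partial_{ij}m^1_j=\frac{\beta^2}N\bigl[m^1_i\tr H^{-1}+(H^{-1}m^1)_i\bigr].
\]
Since $N^{-1}\tr H^{-1}=\Av d_jP_{jj}$, this equals $\theta m^1_i$ up to a negligible term. It cancels the Onsager term.

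What remains is $\beta\partial_V$ applied to $\varphi$ times the normalized weights, where $\partial_V$ is the derivative in the direction $V=(e_i(m^1)^T+m^1e_i^T)/N$. For any solution $m$ of positive weight, with $R=m\cdot m^1/N$,
\[
\partial_Vh=\beta P\,(R\,e_i+m_im^1/N),\qquad \partial_VF=-\beta Rm_i .
\]
Hence the overlaps have derivative $O(N^{-1/2})$, and $\partial_Vh_i-\beta R$ is negligible. So is $\partial_Vh_{i_\alpha}$ for $\alpha\ne1$, because $\sum_{j,j'}P_{jj'}^2\le KN$. The derivative of $\varphi$ therefore gives the sum in (\ref{stein}).

For the weights, write $\log w=-N\psi(F/N)+N\lambda$. Along a branch of solutions, (\ref{flow}) bounds the Frobenius norm of $\nabla_J\lambda$ by $K(s_N/\chi+N^{-2/3}{\rm Lip}\,g)$. Now $N\partial_V\lambda=2(\nabla_J\lambda\;m^1)_i$ has mean square over $i$ at most $4\|\nabla_J\lambda\|^2$, so it is negligible. Up to negligible terms the logarithmic derivative of the cavity weight is thus
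\[
u\beta Rm_i-u\beta R\,\ell'(h_i)=u\beta Rm_i1_{|h_i|\ge\Lambda_N}.
\]
The derivative of the normalization is the same expression for one more replica. This proves (\ref{stein}).

The choice $\varphi=\tanh h^1_i$ gives $\E\la|h_i|\ra_k\le K$. So the fields are tight and the error in (\ref{stein}) vanishes. In a limit the identity holds exactly for compactly supported $\varphi$, and by dominated convergence for all bounded $\varphi$ as above. By symmetry it holds for every replica and every selected site. Applied to complex exponentials of the fields times functions of the overlaps, it is the differential equation of the stated Gaussian characteristic function.
\end{proof}

To identify the overlaps we use three standard results from \cite{Pan2}.

(i) Let a random measure on the unit sphere, independent of $g$, be reweighted by $e^{t_Ng}$, with $t_N\to\infty$. Suppose that the logarithm of the normalization has $L^1$ fluctuations $o(t_N^2)$, uniformly in $(x_p)$. Then the Ghirlanda-Guerra identities hold asymptotically, on average over $x_p\in[1,2]$. This is Theorem 3.2 there. Its proof uses only that the self-overlap is constant.

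(ii) An overlap array that satisfies these identities is non-negative and ultrametric \cite{Pan1}. If $\nu$ is the law of $R_{12}$, the off-diagonal array is the limit in law of the arrays of Ruelle cascades with any finitely supported overlap laws $\nu_j\to\nu$ (Chapter 2).

(iii) Let $\nu_j$ be finitely supported in $[0,q_*]$, and put $\zeta(t)=u\,\nu_j([0,t])$. Define $\Phi$ and the diffusion $X$ by
\begin{equation}\label{parisi}
\begin{gathered}
\Phi_t+\tfrac{\beta^2}2(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad\Phi(q_*,x)=\log\cosh x,\\
{\rm d}X=\beta^2\zeta\,\Phi_x(t,X)\,{\rm d}t+\beta\,{\rm d}W,\qquad X_0=0 .
\end{gathered}
\end{equation}
For an ultrametric matrix $R$ with diagonal $q_*$, let $\mu_R$ be the joint law at time $q_*$ of $n$ copies of $X$, where copies $l$ and $l'$ coincide up to time $R_{ll'}$ and then evolve independently. Attach to the cascade $k$ independent Gaussian fields with covariance $\beta^2R$. If $\nu_j$ has no atom at $q_*$, this includes a last increment that is drawn separately for each replica. Reweight by the product of $\cosh^u$ of the fields. Then the law of the overlaps is unchanged and, given the overlaps, the $k$ fields are independent with law $\mu_R$. This is the invariance property of the cascades, Theorem 4.4 there.

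In our case the Gaussian Poincar\'e inequality and the gradient bounds above give $\Var\log\sum w\le KN$. The cavity factors change the logarithm by $O(\Lambda_N)$. So (i) applies with $t_N=N^{1/3}$. We fix parameters $(x_p)$, depending on $N$, and a subsequence along which, for all $k\ge0$, the arrays converge and the identities hold in the limit. Let $\nu$ be the limit law of $R_{12}$ under $\E\la\cdot\ra$. Let
\[
\mu_N=\Av\delta_{(h^1_i,\dots,h^n_i)}
\]
be the empirical law of the fields of $n$ replicas.

\begin{lemma}\label{law}
Let $\nu_j\to\nu$ be finitely supported in $[0,q_*]$. The law of $(R,\mu_N)$ under $\E\la\cdot\ra$ converges to the limit, as $j\to\infty$, of the law of $(R,\mu_R)$ in the cascade $\nu_j$.
\end{lemma}

\begin{proof}
By Lemma \ref{ward} and (ii), the limiting array of overlaps and fields under $\E\la\cdot\ra_k$ is a limit of cascade arrays with Gaussian fields. Reweight both by $\omega_\Lambda=\prod_\alpha\cosh^u\min(|h_{i_\alpha}|,\Lambda)$, with $\Lambda$ fixed. This function is continuous and bounded above and below. Reweighted averages therefore pass to the limit, by polynomial approximation of the normalization.

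The reweighted cavity measure and $\la\cdot\ra$ agree when both are conditioned on $\max_\alpha|h_{i_\alpha}|\le\Lambda$. The complement has small mean mass for large $\Lambda$, uniformly in large $N$. For $\la\cdot\ra$ this holds because $|h|\le K(1+\|J\|)$. For the reweighted measure and $u\ge0$, the mass is at most the one under $\la\cdot\ra$. For $u<0$ we use $\omega_\Lambda\le1$ and the tightness in Lemma \ref{ward}, which also bounds the normalization below in probability. The truncation is removed in the same way for the cascades, where the drift in (\ref{parisi}) is bounded uniformly in $j$.

Thus the array under $\E\la\cdot\ra$ is the limit of the arrays described in (iii). In particular the cavity overlap law is $\nu$ for every $k$. Given the replicas, the fields at $i_1,\dots,i_k$ are $k$ independent samples of $\mu_N$. The joint laws of $R$ and these samples, for all $k$, determine the law of $(R,\mu_N)$.
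\end{proof}

\section{The Entropy of a Cluster (I)}
\label{sec:one}

Call a measure $\mu$ on $\R^n$ {\it attained} if it lies in the support of the limit law of $\mu_N$. Since $x_P\ge\delta$ and $q\to q_*$, each marginal of an attained measure satisfies
\begin{equation}\label{cons}
\E\tanh^2h=q_*,\qquad\beta^2\,\E\sech^4h\le1-\delta .
\end{equation}
If $\nu=\delta_{q_*}$, Lemma \ref{law} shows that $\mathcal N(0,\beta^2q_*)$ is attained. The Poincar\'e inequality then gives $q_*\le\beta^2q_*\E\sech^4h<q_*$, which is absurd.

So $\nu\ne\delta_{q_*}$. Distinct rigid solutions are separated, hence $\nu$ has no mass in some interval $(q_*-\eps,q_*)$. Let $q_1<q_*$ be the largest point of the support of $\nu$ below $q_*$, and put
\[
\tau=\beta^2(q_*-q_1),\qquad v=u\,\nu([0,q_1])\le1 .
\]
We obtain $\nu_j$ by rounding the part of $\nu$ in $[0,q_1]$ upwards to a fine grid that ends at $q_1$. On $[q_1,q_*)$ we then have $\zeta=v$. Given $X_{q_1}=x$, the law of $X_{q_*}$ is
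\[
\pi_x({\rm d}h)\propto\cosh^v(h)\,e^{-(h-x)^2/2\tau}\,{\rm d}h .
\]
Let $p_j$ be the law of $X_{q_1}$, and pass to a subsequence with $p_j\to p$. The limit has finite variance.

The Ghirlanda-Guerra identities and ultrametricity show, by adding one replica at a time, that all the overlaps between $n$ replicas lie in $[q_1-\eps,q_1]$ with probability at least $\nu([q_1-\eps,q_1])^{n-1}>0$, uniformly in $j$. On this event the $n$ copies of $X$ are within $O(\sqrt\eps)$ of each other at time $q_1$, in mean, and are conditionally independent afterwards. By Lemma \ref{law},
\[
\mu^{(n)}=\int\pi_x^{\otimes n}\,p({\rm d}x)
\]
is attained for every $n$. The overlaps are integrals against $\mu_N$, so $\int\tanh h^1\tanh h^2\,{\rm d}\mu^{(2)}=q_1$. Let $x\sim p$ and $h\sim\pi_x$ from now on. With (\ref{cons}) we get
\begin{equation}\label{var}
\E\Var_{\pi_x}(\tanh h)=q_*-q_1=\tau/\beta^2>\tau\,\E\sech^4h .
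\end{equation}
If $v\le0$, the measure $\pi_x$ is more log-concave than a Gaussian of variance $\tau$, and (\ref{var}) contradicts the Brascamp-Lieb inequality. We are left with $0<v\le1$, and in particular $u>0$.

We now bound the probability that $n$ solutions have a given empirical law. In the rest of this section and in the next, $\theta=\beta^2(1-q_*)$. For a measure $\mu$ on $\R^n$ with finite variance, put
\[
Q_{ll'}=\int\tanh h^l\tanh h^{l'}{\rm d}\mu,\qquad B_{ll'}=\int h^{l'}\tanh h^l\,{\rm d}\mu .
\]

\begin{lemma}\label{first}
If $\mu$ is attained, $Q$ is positive definite and $B$ is symmetric, then
\[
\Xi(\mu)=\frac1{4\beta^2}\tr\bigl[(BQ^{-1}-\theta)^2\bigr]-\KL\bigl(\mu\,\|\,\mathcal N(0,\beta^2Q)\bigr)\ge0 .
\]
\end{lemma}

\begin{proof}
Suppose $\Xi(\mu)<0$. We show that with high probability no $n$-tuple of $\delta$-rigid solutions has empirical law close to $\mu$, so that $\mu$ is not attained.

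Let $z^1,\dots,z^n$ be independent standard Gaussian vectors, and let $\eta$ be small. With high probability, by Lemma \ref{cont}, any such tuple gives a solution of $T(h^l)=\eta z^l$, $l\le n$, at distance $O(\eta)$. This solution lies in the set $\mathcal U$ of tuples with $|h^l|\le K$, $x_P\ge\delta/2$, and empirical law in a small closed neighborhood of $\mu$. On $\mathcal U$ the empirical versions of $Q$ and $B$ are close to $Q$ and $B$. Below, $\eps$ denotes quantities that tend to zero with $\eta$ and the size of the neighborhood.

Let $M$ be the $N\times n$ matrix with columns $m^l$, and let $Y$ have columns $h^l+\beta^2(1-|m^l|^2)m^l$. By the area formula, the expected number of perturbed solutions in $\mathcal U$, on the event of Lemma \ref{res}(b), is at most
\[
e^{nN(\theta^2/2\beta^2+\eps)}\int_{\mathcal U}\rho_h(Y)\,{\rm d}h ,
\]
where $\rho_h$ is the density of $\beta JM+\eta z$.

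We split this Gaussian matrix into its independent components orthogonal and parallel to the columns of $M$. Write $Q_h=M^TM/N$. In an orthonormal basis the first component has $N-n$ independent rows with covariance $\beta^2Q_h+\eta^2$. The second is the $n\times n$ matrix $\beta WQ_h^{1/2}$ plus noise of size $\eta$, where $W$ is symmetric with density proportional to $e^{-\tr W^2/4}$. The parallel component of $Y$ is $\sqrt NQ_h^{-1/2}M^TY/N$, and $M^TY/N$ is close to $B+\theta Q$.

Put $b=\tr[(BQ^{-1}+\theta)^2]$. The exponents of the two densities, divided by $N$, are at most
\[
-\tfrac12\log\det(2\pi\beta^2Q)-\frac{N^{-1}\tr(Y^TYQ^{-1})-b}{2\beta^2}+\eps
\qquad\text{and}\qquad-\frac b{4\beta^2}+\eps .
\]
For the second we used that the quadratic form of a Gaussian law is lower semicontinuous in its argument and its covariance. Now $Y^TY/N$ is close to $\Av h_ih_i^T+2\theta B+\theta^2Q$, where $h_i=(h_i^1,\dots,h_i^n)$. Adding the three exponents, the expected number is at most
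\[
\exp\Bigl(\frac N{4\beta^2}\tr\bigl[(BQ^{-1}-\theta)^2\bigr]+N\eps\Bigr)\;\mathcal N(0,\beta^2Q)^{\otimes N}(\mathcal U).
\]
By Sanov's theorem this is exponentially small once $\eta$ and the neighborhood are small enough.
\end{proof}

We evaluate $\Xi(\mu^{(n)})$ for large $n$. On the vectors orthogonal to $(1,\dots,1)$ the matrix $Q$ is equal to $q_*-q_1$. Integration by parts in $\pi_x$ shows that $B$ is equal there to
\[
\E\,{\rm Cov}_{\pi_x}(h,\tanh h)=\tau(1-q_*)+v\tau(q_*-q_1).
\]
So $BQ^{-1}-\theta$ has the eigenvalue $v\tau$ with multiplicity $n-1$. Its last eigenvalue is bounded in $n$. This is clear if $q_1>0$, and if $q_1=0$ then $x=0$ and both matrices are scalar.

For the relative entropy we use three bounds. First, $\det(2\pi\beta^2Q)\ge(2\pi\tau)^n$. Second,
\[
\int h\cdot(\beta^2Q)^{-1}h\,{\rm d}\mu^{(n)}\ge\frac{n-1}\tau\,\E\Var_{\pi_x}h .
\]
Third, the differential entropy satisfies $\Ent\mu^{(n)}\le n\,\E\Ent\pi_x+o(n)$. To see this, condition on $x$ rounded to a grid of mesh $\eps$. The rounded variable has finite entropy, and $\KL(\pi_x\|\pi_{x'})=O(|x-x'|^2)$. Together these bounds give $\KL\ge n\mathcal K-o(n)$, where
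\[
\mathcal K=\E\,\KL\bigl(\pi_x\,\|\,\mathcal N(\bar h_x,\tau)\bigr)
\]
and $\bar h_x$ is the mean of $\pi_x$. Lemma \ref{first} therefore implies
\begin{equation}\label{entropy}
\frac{v^2\tau^2}{4\beta^2}-\mathcal K\ge0 .
\end{equation}
The left side is the SUSY expression for the entropy of the solutions in one cluster.

\section{The Entropy of a Cluster (II)}
\label{sec:two}

In this section we show that (\ref{var}) and (\ref{entropy}) are incompatible for $0<v\le1$. The notation introduced here is local to the section. For $t\in[0,\tau]$ and a standard Gaussian $\xi$, let
\[
U(t,x)=\log\E\cosh^v(x+\sqrt{\tau-t}\,\xi),\qquad b=U',\qquad C=U''>0 ,
\]
where primes on functions of $(t,x)$ denote $x$-derivatives. Let ${\rm d}Y=b\,{\rm d}t+{\rm d}W$ with $Y_0\sim p$. This is the last part of the diffusion (\ref{parisi}) in rescaled time, and $(Y_0,Y_\tau)$ has the law of $(x,h)$. Put $\Gamma(t)=\E\,b(t,Y_t)^2$. By It\^o's formula,
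\[
\dot\Gamma=\E\,C^2,\qquad\ddot\Gamma=\E\,(C'^2-2C^3).
\]

The following is a case of the crossing property of \cite[Proposition 5.1]{Lop}. The proof is a rearrangement of Lopatto's argument.

\begin{lemma}\label{cross}
If $0\le t_1<t_2<t_3\le\tau$, then $\dot\Gamma(t_2)\le\max(\dot\Gamma(t_1),\dot\Gamma(t_3))$.
\end{lemma}

\begin{proof}
The statement is preserved under weak limits of $p$, so we take $p=p_j$. It is enough to show that $\ddot\Gamma=0$ implies $\dddot\Gamma>0$ on $(0,\tau)$. Define
\[
z=-\frac{C'}{2C},\qquad k=z-b,\qquad j=k',\qquad y=zj-j' .
\]
These functions and their derivatives are bounded. Indeed for $x\ge0$ we have $U=vx+\log\Theta(t,e^{-2x})$, where $\Theta(t,s)$ is a positive multiple of $\E(1+s\,e^{-2v(\tau-t)-2\sqrt{\tau-t}\,\xi})^v$. It is smooth in $s\in[0,1]$ with $\partial_s\Theta>0$. So $Ce^{2x}$ is a smooth positive function of $e^{-2x}\in[0,1]$.

{\it The backward factor.} Let $\mathcal M=-\partial_t-\frac12\partial_x^2+(2z-b)\partial_x$. Differentiating $\partial_tU=-(C+b^2)/2$ gives
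\[
\mathcal Mz=2zC,\quad\mathcal Mk=0,\quad\mathcal Mj+(C+2j)j=0,\quad\mathcal My+(C+5j)y=3zj^2 .
\]
At $t=\tau$ we have $z=\tanh x$, $j=(1-v)\sech^2x$ and $y=3zj$. The functions $k$ and $y$ are odd. The maximum principle gives first $j\ge0$, and then on $x\ge0$
\begin{equation}\label{back}
k\ge0,\qquad z\ge b\ge0,\qquad z'=C+j>0,\qquad y\ge0 .
\end{equation}

{\it The forward factor.} The density of $Y_t$ is $re^U$, where $r$ solves $\partial_tr=r''/2$. More generally the density of $X$ is $re^{\zeta\Phi}$. The function $r$ starts from $\delta_0$, follows the heat flow between the atoms of $\nu_j$, and at each atom is multiplied by $e^{-\alpha\Phi}$ with $\alpha>0$. Put $V=-r'/r$ and $\Omega=r''/r=V^2-V'$. We claim that $r$ is even and that
\begin{equation}\label{forw}
V\ge0,\qquad V'\ge0,\qquad\Omega'\ge0\qquad(x\ge0).
\end{equation}

This holds for a centered Gaussian. The heat flow preserves log-concavity. It replaces $\Omega(x)$ by the average of $\Omega(x')$ under a weight on $x'>0$ proportional to $r(x')e^{-x'^2/2t}\cosh(xx'/t)$. These weights have a monotone likelihood ratio in $x\ge0$, so $\Omega$ remains non-decreasing.

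At an atom, $V$ increases by $\alpha\Phi'$, and $\Omega$ by $2\alpha V\Phi'+\alpha^2\Phi'^2-\alpha\Phi''$. Both increments are non-decreasing on $x\ge0$, because $\Phi$ is even and convex and $\Phi'''\le0$ there. The last fact follows from the maximum principle, since $\Phi'''$ is odd, solves a linear homogeneous parabolic equation, and has this sign at time $q_*$. This proves (\ref{forw}).

For $t>0$ the function $r$ has Gaussian decay and $V'\le1/t$. This justifies the integrations by parts below.

{\it The crossing.} Put $w=re^UC^2$ and $\phi=2z^2-C$, and let all integrals be over $x\ge0$. Then $\ddot\Gamma=4\int w\phi$. From $\partial_t\log C=j-2zk$ we obtain
\begin{gather*}
\partial_t\phi=(k\phi)'+2zy,\qquad(\log w)'=b-4z-V,\\
\partial_t\log w=\tfrac12(\Omega-C-b^2)+2j-4zk .
\end{gather*}
One integration by parts gives
\[
\tfrac14\dddot\Gamma=\int2zyw+\int w\phi\,G,\qquad G=\tfrac12(\Omega-C-b^2)+2j+kV-kb ,
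\]
and differentiation gives $G'=\tfrac12\Omega'+(kV)'+j(2z-b)-2y$.

Suppose that $\int w\phi=0$, and let $\Psi(x)=\int_x^\infty w\phi$. By (\ref{back}) the function $\phi$ is strictly increasing, so $\Psi(0)=0$ and $\Psi>0$ on $(0,\infty)$. A second integration by parts gives
\begin{equation}\label{third}
\tfrac14\dddot\Gamma=\int2y\,(zw-\Psi)+\int\Psi\,\bigl[\tfrac12\Omega'+(kV)'+j(2z-b)\bigr].
\end{equation}
The function $zw-\Psi$ vanishes at $0$ and at infinity, and
\[
(zw-\Psi)'=w\,\bigl[j-z(z+k+V)\bigr].
\]
By (\ref{back}) and (\ref{forw}) the last bracket has derivative at most $zj-2z(C+j)$, which is negative for $x>0$. The bracket must therefore be first positive and then negative. It follows that $zw\ge\Psi$ and that $j(0)>0$. So every term in (\ref{third}) is non-negative, and the last one is positive.
\end{proof}

We have $\Gamma(0)=v^2q_1$ and $\Gamma(\tau)=v^2q_*$, so the chord of $\Gamma$ has slope $v^2/\beta^2$. By (\ref{var}),
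\[
\dot\Gamma(\tau)=v^2\,\E\sech^4h<v^2/\beta^2 .
\]
By Lemma \ref{cross} the set where $\dot\Gamma<v^2/\beta^2$ is an interval, and it contains $\tau$. Hence $\Gamma$ lies above its chord, strictly so just before $\tau$. This gives
\[
\int_0^\tau\Gamma\,{\rm d}t>\frac\tau2\bigl(\Gamma(0)+\Gamma(\tau)\bigr).
\]
It\^o's formula applied to $U$ gives $\E\KL(\pi_x\|\mathcal N(x,\tau))=\frac12\int_0^\tau\Gamma$, and $\bar h_x=x+\tau b(0,x)$. Therefore
\[
\mathcal K=\frac12\int_0^\tau\Gamma\,{\rm d}t-\frac\tau2\Gamma(0)>\frac\tau4\bigl(\Gamma(\tau)-\Gamma(0)\bigr)=\frac{v^2\tau^2}{4\beta^2}.
\]
This contradicts (\ref{entropy}), and Proposition \ref{main} is proved.

\section{The Smallest Eigenvalue}
\label{sec:eig}

A gapped solution can fail to be rigid, because a few sites may be strongly coupled to the low modes of the rest of the system. To prove Theorem \ref{thm} we remove these sites, apply Proposition \ref{main} to the remaining spins, and then restore them.

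Let $J$ be as in the theorem, and let $\hat J$ be the GOE matrix obtained by adding an independent diagonal if necessary. We work on the event that $\|J\|\le3$, that $\|J-\hat J\|\le\eps_0$, and that Lemma \ref{res}(a) holds for $\hat J$. The small number $\eps_0$ is chosen last. Subscripts denote submatrices, and constants may depend on $\delta$.

Let $m\in\cS$ be $\delta$-gapped. For $|S|\ge(1-\delta)N$ we have $\|H_S^{-1}\|\le1/\delta$, and hence $\|(1+A_SD_S)^{-1}\|\le K$. Lemma \ref{res}(a) gives $x_P\ge1/K$, and shows that $N^{-1}\tr H^{-1}$ is as close to $1-q$ as we wish. The matrix $H^{-1}-(H_S^{-1}\oplus0)$ has rank at most $N-|S|$. So for small $\bar\eps<\delta$,
\begin{equation}\label{trace}
|\beta^2N^{-1}\tr H_S^{-1}-\theta|\le1/40\qquad\text{if }|S|\ge(1-\bar\eps)N .
\end{equation}
We say that $V\subset S$ is {\it resonant in $S$} if, with $S'=S\setminus V$, the matrix
\[
E=A_V-A_{V,S'}H_{S'}^{-1}A_{S',V}
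\]
has norm larger than $1/2$.

\begin{lemma}\label{few}
If $\bar\eps$ is small, there is an integer $r$ with the following property. With high probability no $\delta$-gapped $m\in\cS$ has a chain of sets $\{1,\dots,N\}=S_0\supset\dots\supset S_r$ such that $|S_r|\ge(1-\bar\eps)N$ and each $S_{a-1}\setminus S_a$ is resonant in $S_{a-1}$.
\end{lemma}

\begin{proof}
The matrix $H_S^{-1}=D_S(1+A_SD_S)^{-1}$ is Lipschitz in $m$ for the sup norm, near any gapped point. We may therefore replace $m$ by a point of a deterministic net of size $K^N$, if we relax the bounds $1/\delta$, $1/40$ and $1/2$ to $2/\delta$, $1/20$ and $2/5$. Fix this point and the chain. Let $\mathcal E_a$ be the event that $\|J_{S_{a-1}}\|\le3$, that $H_{S_a}^{-1}$ obeys the relaxed norm and trace bounds, and that $\|E\|>2/5$ for $V=S_{a-1}\setminus S_a$.

Condition on $J_{S_a}$. For a unit vector $x$ supported on $V$, we have on this event
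\[
x\cdot Ex=\theta-\beta\,x\cdot J_Vx-\beta^2N^{-1}g\cdot H_{S_a}^{-1}g+O(\sqrt{\bar\eps}),
\]
where $g=\sqrt NJ_{S_a,V}x$ is a standard Gaussian vector. By the Hanson-Wright inequality this exceeds $1/5$ in modulus with probability at most $e^{-2c_0N}$, where $c_0$ does not depend on $\bar\eps$. A $1/4$-net of such vectors has at most $9^{\bar\eps N}$ points. So $\mathbb P(\mathcal E_a\,|\,J_{S_a})\le e^{-c_0N}$ for small $\bar\eps$.

The events $\mathcal E_{a+1},\dots,\mathcal E_r$ depend only on $J_{S_a}$. Hence all $r$ events occur with probability at most $e^{-rc_0N}$. There are at most $(r+1)^N$ chains, and $(r+1)Ke^{-rc_0}<1$ for large $r$.
\end{proof}

We choose scales $\eps_r=\bar\eps/2$ and then $\eps_{r-1},\dots,\eps_0$ in turn, each at most half the previous one and as small as required below. Given a $\delta$-gapped $m$, we start from all the sites. At step $a=1,2,\dots$ we remove a resonant set of size at most $\eps_aN$, if there is one. By Lemma \ref{few} this fails at some step $a\le r$. We obtain a set $S$ with $N-|S|\le2\eps_{a-1}N$ that contains no resonant set of size at most $\eps_aN$. We say that $m$ has type $(a,S)$.

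Suppose that $d'\in[0,1]^S$ differs from $d_S$ only on a set $V$ of size at most $\eps_aN$. The Schur complement of the block $S\setminus V$ in $1+A_SD'$ is $1+ED'_V$, with $\|E\|\le1/2$. So $\|(1+A_SD')^{-1}\|\le K$. Any $d'$ with $|d'-d_S|\le c\sqrt{\eps_a}$ is within $2c$, in the sup norm, of a vector of this kind. Hence the expression (\ref{kappa}), formed with $A_S$, is at least $3\delta_a$, where $\delta_a$ is a small multiple of $\sqrt{\eps_a}$.

Consider now the SK model on $S$, at the same $\beta$, with the GOE couplings $(N/|S|)^{1/2}\hat J_S$. We mark its quantities with a superscript $S$. Let $\omega$ denote quantities that tend to zero with $\eps_{a-1}$ at fixed $\eps_a$, for large $N$. For any values of the magnetizations outside $S$ we have
\begin{equation}\label{sub}
(\partial_iF)_{i\in S}=T^S+e,\qquad|e|+\|\partial e/\partial m_S\|\le\omega,\qquad|F-F^S|\le\omega N .
\end{equation}

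{\it Removing the sites.} If $m$ has type $(a,S)$, then $\kappa^S(m_S)\ge2\delta_a$ and $|T^S(h_S)|\le\omega$. Lemma \ref{cont} gives a $\delta_a$-rigid solution $m'$ of the smaller model within $\omega$ of $m_S$. It is a local minimum if $m$ is, and its free energy per spin is within $\omega$ of that of $m$.

By (\ref{secant}), two distinct $\delta$-gapped solutions differ by at least $1/K$ in some coordinate. A solution mapped to $m'$ differs from $(m',0)$ by more than $1/4K$ in at most $\omega N$ coordinates. It is determined by these coordinates and by its values there to accuracy $1/4K$. So at most $e^{\omega N}$ solutions are mapped to each $m'$. With $I'$ slightly larger than $I$, it follows that
\begin{equation}\label{down}
Z(\{m\text{ of type }(a,S),\ F/N\in I\})\le e^{\omega N}Z^S_{\delta_a}(I').
\end{equation}

{\it Restoring the sites.} Let $m'$ be a solution counted in $Z^S_{\delta_a/16}$. For each $\xi\in[-1,1]^{S^c}$, (\ref{sub}) and Lemma \ref{cont} give a unique critical point $m_S(\xi)$ of $F(\cdot,\xi)$ in the ball around $m'$. It is within $\omega$ of $m'$ and is smooth in $\xi$.

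The function $F(m_S(\xi),\xi)$ is the sum of the entropy terms of $\xi$ and of a smooth function on the closed cube. Its minimum is therefore attained in the interior, and it is a solution of the full TAP equations. This solution has $x_P\ge\delta_a/16-\omega>0$. If $m'$ is a local minimum, then $F(\cdot,\xi)$ is convex in the ball, and the new solution is a local minimum of $F$. Distinct $m'$ give distinct solutions, because rigid solutions are separated. Thus
\begin{equation}\label{up}
Z^S_{\delta_a/16}\le e^{\omega N}Z(\cS).
\end{equation}

By Proposition \ref{main} there is $c_a>0$, independent of $\eps_{a-1}$, such that for each $S$
\[
Z^S_{\delta_a}(I')\le e^{-c_aN}Z^S_{\delta_a/16}
\]
with probability at least $1-e^{-c_aN}$. The number of sets $S$ is at most $e^{\omega N}$. We choose $\eps_{a-1}$ so that all the quantities $\omega$ are much smaller than $c_a$. Then this bound holds for all $S$ at once, with high probability. Combining it with (\ref{down}) and (\ref{up}), and summing over the types, proves Theorem \ref{thm}.

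\section{Conclusions}

In the replica approach the zero mode is a property of a SUSY-breaking saddle point, and one must assume that this saddle point counts the solutions. The argument given here runs in the opposite direction and needs no such assumption. If gapped solutions were dominant, they would follow the couplings smoothly and obey the SUSY Ward identities. In the SK model this is impossible at every temperature below the critical one, for Plefka solutions and weights of slope at most one. The proof does not depend on whether the overlaps between solutions break replica symmetry, so it covers the low free energies where the annealed computation fails.

The theorem is a comparison between two counts. It does not evaluate the complexity, and it does not assert that $\cS$ is non-empty. Taking $\psi=0$, it does show that with high probability a sample with one $\delta$-gapped Plefka solution has exponentially many Plefka solutions. For local minima the conclusion concerns the smallest eigenvalue of the Hessian itself. For saddles it concerns the Hessian after the deletion of an arbitrarily small fraction of the sites.

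Some finer predictions remain open. We have not decided whether the small eigenvalue is isolated or lies at the edge of the continuous band. The replica solution \cite{DL2} predicts that it is isolated at all free energies above equilibrium. The argument gives no rate, while the expected size of the eigenvalue is $N^{-1/2}$ \cite{ABM,PR}. Finally, our proof of Lemma \ref{cross} uses both the absence of an external field and the bound on the slope, and removing either restriction requires a different inequality.

\end{document}
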